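\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\U}{\mathcal{U}_\delta}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}

\title{Tightness of $k$-means relaxations\\ beyond exact recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
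\maketitle

\begin{abstract}
Convex relaxations of $k$-means often return an optimal partition even when the clusters overlap, so that the true labels cannot be recovered. Awasthi et al.\ asked for an explanation of such integrality, in particular for mixtures of Gaussians. We give one for the hierarchy of linear programs of De Rosa and Khajavirad, with or without a semidefinite constraint. Consider $n$ samples from a mixture of $k$ spherical Gaussians of variance~$\sigma^2$, with fixed centers in general position in~$\R^d$. We prove that level $\min(k,d+1)$ is tight at a constant noise level: it fails with probability at most $e^{-c/\sigma^2}+Ce^{-cn}$. In sufficiently high dimension, the first term cannot be removed. Each lower level $t\ge2$ has a sharp threshold at $2\sigma^2\log n=\rho_t^2$, where $\rho_t$ is the radius of the smallest empty sphere through $t+1$ centers. All of these thresholds lie strictly beyond the exact recovery threshold.
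\end{abstract}

\section{Introduction}
The $k$-means problem asks for a partition of a data set into $k$ clusters that minimizes the sum of squared distances to the cluster centroids. It is NP-hard, and local methods do not certify their output. A convex relaxation does provide a certificate: if its solution is a partition, then that partition is optimal. It is therefore useful to know for which data this happens.

Let $x_1,\ldots,x_n\in\R^d$. To a partition of $[n]$ into nonempty sets $C_1,\ldots,C_k$ we attach the \emph{partition matrix} $\sum_a\one_{C_a}\one_{C_a}^T/|C_a|$. The $k$-means problem is to minimize
\begin{equation}\label{eq:obj}
f(X)=\frac12\sum_{i,j=1}^n|x_i-x_j|^2X_{ij}
\end{equation}
over partition matrices. Peng and Wei~\cite{PW} relaxed this to a semidefinite program. De Rosa and Khajavirad~\cite{DK} introduced linear programs $\LP_t$, whose constraints are defined in Section~\ref{sec:relax} and grow stronger with the level~$t$. In the experiments of~\cite{DKW}, on both synthetic and real data, these linear programs are almost always tight.

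The usual way to prove tightness is to plant a clustering and show that the relaxation recovers it exactly. For a Gaussian mixture in a fixed dimension, with variance~$\sigma^2$ and minimal distance $\Delta$ between centers, exact recovery has its threshold at
\begin{equation}\label{eq:exact}
2\sigma^2\log n=\Delta^2/4
\end{equation}
(see~\cite{CY,Nda}). This approach thus requires $\sigma\to0$ as $n\to\infty$. At a fixed noise level, a positive fraction of the points lie nearer to a wrong center, and the optimal partition has no explicit description. Moreover, its boundaries pass through the data, so that moving a point across a boundary may cost almost nothing. Awasthi et al.~\cite{ABC} posed the problem of understanding the integrality of clustering relaxations in this regime, and named Gaussian mixtures as a test case. Bandeira, Khoo and Singer~\cite{BKS} posed the analogous problem for alignment, under the name of rank recovery.

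We solve this problem for the relaxations $\LP_t$, and for the relaxations $\SDP_t$ obtained by adding the constraint $X\succeq0$. The answer is governed by the largest number of Voronoi cells that meet at a point. For centers in general position, this number is
\begin{equation}\label{eq:tstar}
t_*=\min(k,d+1).
\end{equation}

We prove three results. First, for $t\ge t_*$ and all $\sigma$ below a constant that does not depend on~$n$,
\begin{equation}\label{eq:intromain}
\Prob(\LP_t\text{ is tight})\ge1-e^{-c/\sigma^2}-Ce^{-cn}.
\end{equation}
Second, the term $e^{-c/\sigma^2}$ is of the right form. If $d\ge k+t+1$, then for all large $n$ even $\SDP_t$ fails with probability at least $e^{-C/\sigma^2}$. Third, for $2\le t<t_*$, both $\LP_t$ and $\SDP_t$ have a sharp threshold at
\begin{equation}\label{eq:introthr}
2\sigma^2\log n=\rho_t^2,
\end{equation}
where $\rho_t>\Delta/2$ is the distance from the centers to the set where $t+1$ Voronoi cells meet. In particular, $t_*$ is exactly the first level that tolerates constant noise. Throughout, the dimension, the centers and the mixture weights are fixed.

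Section~\ref{sec:related} compares these results with earlier work. Section~\ref{sec:prelim} defines the relaxations and the model. Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:summary} lists the questions that remain. The proofs are in the appendices.

\section{Related work}\label{sec:related}
Three lines of work are close to ours. The first concerns exact recovery. The Peng--Wei relaxation was analyzed for clusters supported on disjoint balls in~\cite{ABC,IMPV}. Li et al.~\cite{LLLSW} gave sufficient and necessary proximity conditions for it, which require an empty slab between each pair of clusters. Our negative result for $t<t_*$ extends this obstruction from the walls of the Voronoi diagram to its faces of higher codimension. Chen and Yang~\cite{CY} showed that the Peng--Wei relaxation attains the exact recovery threshold for Gaussian mixtures with clusters of equal size. The works closest to ours are~\cite{DK,DKW}. They give deterministic sufficient conditions for the tightness of $\LP_2$ with two clusters, and deduce exact recovery for clusters of bounded support. We are not aware of an earlier tightness guarantee for these relaxations on Gaussian mixtures beyond~\eqref{eq:exact}.

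The second line bounds the fraction of points that are mislabeled after the Peng--Wei solution is rounded~\cite{MVW,FC,GV,Partial}. These results apply to overlapping clusters and to growing dimension. They do not show that the relaxation solves the $k$-means problem. Indeed, Theorem~\ref{thm:threshold} implies that at a small fixed noise level it does not.

The third line proves tightness without exact recovery in other problems, such as angular synchronization~\cite{BBS,ZB}. For cyclic multireference alignment, Zheng and Zhang~\cite{ZZ} recently located the tightness threshold of the standard semidefinite relaxation on the scale $\sigma^2\log\log n$, and showed that tightness is eventually lost at every fixed noise level. In contrast, the noise level allowed by~\eqref{eq:intromain} does not decrease with~$n$.

Our proofs use several known ideas. We treat the multiplier of the trace constraint as the price of opening a cluster, as in the dual certificates of~\cite{ABC}. We localize the empirical centroids in the manner of Pollard~\cite{Pol}, and our condition on points near the boundaries is an empirical relative of the margin condition of Levrard~\cite{Lev}. The dependence between the centroids and the data is removed by a change of variables of Kac--Rice type. The fractional solution in Appendix~\ref{app:persist} is built from the degree-two moments in the parity lower bounds of Grigoriev~\cite{Gri} and Laurent~\cite{Lau}.

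\section{Preliminaries}\label{sec:prelim}

\subsection{The relaxations}\label{sec:relax}
For $T\subseteq[n]$, let $\cost(T)$ be the sum of squared distances from the points indexed by $T$ to their centroid. The value of $f$ at a partition matrix is $\sum_a\cost(C_a)$. We denote the minimum of this quantity by~$\OPT$.

\begin{definition}
For $t\ge1$, the program $\LP_t$ minimizes $f$ over all symmetric, entrywise nonnegative matrices $X$ with $X\one=\one$, $\tr X=k$, and
\begin{equation}\label{eq:clique}
\sum_{j\in S}X_{ij}\le X_{ii}+\sum_{j,l\in S,\ j<l}X_{jl}
\qquad\text{for all }i\notin S,\quad 1\le|S|\le t.
\end{equation}
The program $\SDP_t$ has the additional constraint $X\succeq0$. A relaxation is \emph{tight} if its minimizer is unique and is a partition matrix. It \emph{has a gap} if its value is less than $\OPT$.
\end{definition}

The inequalities~\eqref{eq:clique} hold for every matrix $\one_T\one_T^T$, because $s\le1+\binom s2$ for all integers $s\ge0$. They therefore hold for partition matrices with any number of clusters. The Peng--Wei relaxation is $\SDP_t$ without~\eqref{eq:clique}. If $\LP_t$ is tight, then so is $\SDP_t$. If $\SDP_t$ has a gap, then so do $\LP_t$ and the Peng--Wei relaxation.

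\begin{remark}
For $t\ge2$ and $n\ge3$, the inequalities with $|S|=1$ follow from those with $|S|=2$. Adding the inequalities for $(i,\{j,l\})$ and $(j,\{i,l\})$ gives $2X_{ij}\le X_{ii}+X_{jj}$. Summing the first of them over $l$ gives $(n-2)X_{ij}+X_{jj}\le(n-1)X_{ii}$. Together these give $X_{ij}\le X_{ii}$.
\end{remark}

\subsection{The mixture and its Voronoi diagram}
Fix $k\ge2$, centers $\mu=(\mu_1,\ldots,\mu_k)$ in $\R^d$, and positive weights $\pi_1,\ldots,\pi_k$ that sum to one. The data are
\[
x_i=\mu_{\ell_i}+\sigma\xi_i,\qquad \Prob(\ell_i=a)=\pi_a,\qquad \xi_i\sim N(0,I_d),
\]
where all labels and noise vectors are independent. We assume that the centers are in \emph{general position}: any $d+1$ or fewer of them are affinely independent, and no $d+2$ lie on a sphere. This holds for almost every~$\mu$. We put
\[
\Delta=\min_{a\ne b}|\mu_a-\mu_b|,\qquad \kappa=\tfrac12\min_a\pi_a\le\tfrac14 .
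\]
Unless stated otherwise, the positive constants $c,C,\sigma_0$ depend only on $d,k,t$, the centers and the weights. They never depend on $n$ or $\sigma$, and may change from line to line. We always take $\sigma_0\le1$.

For $v=(v_1,\ldots,v_k)\in\R^{kd}$, let $s_1(x;v)\le\cdots\le s_k(x;v)$ be the numbers $|x-v_a|^2$ in increasing order. Then $\OPT$ is the minimum of
\[
F(v)=\sum_{i=1}^n s_1(x_i;v).
\]
We define the \emph{margin} and the \emph{size} of a point by
\[
m(x;v)=\min\{1,\ s_2(x;v)-s_1(x;v)\},\qquad \omega(x)=1+\lfloor|x|\rfloor .
\]

\begin{definition}
For $1\le t<t_*$, let
\[
\rho_t=\min\big\{\sqrt{s_1(x;\mu)}\ :\ x\in\R^d,\ s_{t+1}(x;\mu)=s_1(x;\mu)\big\}.
\]
That is, $\rho_t$ is the least radius of a sphere that passes through at least $t+1$ centers and has no center in its interior.
\end{definition}

Such spheres exist, since the affine hull of the centers has dimension $t_*-1$ and the Voronoi diagram within it has a vertex. We have $\rho_1=\Delta/2$. For $t+1$ points on a sphere of radius $\rho$, the squared pairwise distances sum to at most $(t+1)^2\rho^2$. Hence
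\begin{equation}\label{eq:rho}
\rho_t^2\ge\frac{t}{2(t+1)}\Delta^2 ,
\end{equation}
and $\rho_t>\Delta/2$ for $t\ge2$.

The letter $\delta$ always denotes a number with $0<\delta\le\min\{1,\Delta/200\}$. Let $\U=\{v:\max_a|v_a-\mu_a|\le\delta\}$. For $v,v'\in\U$ and all $x$ and $a$,
\begin{equation}\label{eq:lip}
\big||x-v_a|^2-|x-v_a'|^2\big|\le C\,\omega(x)\,|v-v'|.
\end{equation}
We split the indices into \emph{cores} and \emph{outliers},
\[
K_a=\{i:|x_i-\mu_a|\le\delta\},\qquad K=\bigcup_aK_a,\qquad O=[n]\setminus K.
\]
For every $v\in\U$, the unique center nearest to a point of $K_a$ is~$v_a$.

\subsection{Two probabilistic tools}
Daniels' inequality~\cite{Dan} states that if $U_1,\ldots,U_n$ are independent and uniform on $[0,1]$, then $\Prob(\exists s>0:\#\{i:U_i\le s\}>yns)\le1/y$ for every $y>0$. By the quantile coupling, if $Z_1,\ldots,Z_n\in[0,\infty]$ are i.i.d.\ and $\Prob(Z_1\le s)\le As$ for all $s>0$, then
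\begin{equation}\label{eq:daniels}
\Prob\big(\exists s>0:\ \#\{i:Z_i\le s\}>yns\big)\le A/y .
\end{equation}

We also use the maximal inequality for a measurable VC-subgraph class $\mathcal H$ with envelope $H$ \cite[Theorems 2.6.7 and 2.14.1]{VW}. For i.i.d.\ $x_i$,
\begin{equation}\label{eq:vc}
\E\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^nh(x_i)-\E h(x_1)\Big|\le C_{\mathcal H}\sqrt{\frac{\E H(x_1)^2}{n}},
\end{equation}
where $C_{\mathcal H}$ depends only on the VC index of~$\mathcal H$.

\section{Tightness for overlapping clusters}\label{sec:main}
We begin with a deterministic criterion for tightness. We then verify it at constant noise for $t\ge t_*$, and finally turn to the lower levels.

\subsection{A criterion that allows small margins}
Instead of requiring the boundaries between clusters to be free of data, we limit the rate at which points may accumulate near them.

\begin{definition}
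A partition with centroids $\hmu=(\hmu_1,\ldots,\hmu_k)$ is \emph{$(\delta,\eta)$-regular} if every point is strictly nearer to its own centroid than to any other, $\hmu\in\U$, $|K_a|\ge\kappa n$ for all $a$, and
\begin{equation}\label{eq:margin}
\Big(\sum_{i\in S}\omega(x_i)\Big)^2\le\eta n\sum_{i\in S}m(x_i;\hmu)\qquad\text{for all }S\subseteq O.
\end{equation}
\end{definition}

Condition~\eqref{eq:margin} permits the $j$-th smallest margin to be of order $j/(\eta n)$. This is the behavior of a sample whose density on the boundaries is small but positive.

\begin{proposition}\label{prop:cert}
Let $t\ge2$ and $\theta>0$. There is $\varepsilon_0>0$, depending also on $\theta$, with the following property. Suppose that a partition is $(\delta,\eta)$-regular with $\delta,\eta\le\varepsilon_0$, and that
\begin{equation}\label{eq:ties}
\#\{b:\ |x_i-\hmu_b|^2<s_1(x_i;\hmu)+\theta\}\le t\qquad\text{for all }i.
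\end{equation}
Then its partition matrix is the unique minimizer of $\LP_t$.
\end{proposition}

Appendix~\ref{app:cert} contains the proof. For a feasible $X$, the quantity $X_{ii}+X_{jj}-2X_{ij}$ is a pseudometric on~$[n]$. Let $D_i$ be the average distance from $i$ to the core of its cluster. Averaging over the cores splits the objective into a linear part and a residual. By~\eqref{eq:ties}, the linear part charges each point an amount of order $n\,m(x_i;\hmu)D_i$. The entries of the residual are at most $\min(D_i,D_j)$, by the triangle inequality. This reduces the comparison of the two parts to the level sets of $D_i$, where it follows from~\eqref{eq:margin}. Positive semidefiniteness would give only the bound $\sqrt{D_iD_j}$. That bound leads to the average of the reciprocal margins, which grows like~$\log n$.

\subsection{Tightness at a constant noise level}
The margins in~\eqref{eq:margin} must be controlled down to the scale $1/n$. The centroids, however, depend on the same data and fluctuate on the scale $n^{-1/2}$. The next lemma, proved in Appendix~\ref{app:regular}, shows that this dependence is harmless.

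\begin{lemma}\label{lem:regular}
For every $\delta$ and every $\eta>0$ there are $\sigma_0,c,C$, depending also on $\delta$ and $\eta$, such that the following holds for all $\sigma\le\sigma_0$ and $n\ge k$. With probability at least $1-e^{-c/\sigma^2}-Ce^{-cn}$, every optimal partition is $(\delta,\eta)$-regular after relabeling.
\end{lemma}

For $t\ge t_*$, condition~\eqref{eq:ties} follows from general position, wherever the data points lie. This gives our main result.

\begin{theorem}\label{thm:main}
Let $t\ge t_*$. There are $\sigma_0,c,C$ such that for all $\sigma\le\sigma_0$ and all $n\ge k$,
\[
\Prob(\LP_t\text{ and }\SDP_t\text{ are tight})\ge1-e^{-c/\sigma^2}-Ce^{-cn}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:positive}. In particular, the probability of tightness tends to one whenever $n\to\infty$ and $\sigma\to0$, however slowly. The next theorem, proved in Appendix~\ref{app:persist}, shows that the condition $\sigma\to0$ cannot be dropped in general.

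\begin{theorem}\label{thm:persist}
Let $t\ge k$ and $d\ge k+t+1$. There are $\sigma_0,C$ such that for every fixed $\sigma\le\sigma_0$,
\[
\liminf_{n\to\infty}\Prob(\LP_t\text{ and }\SDP_t\text{ have a gap})\ge e^{-C/\sigma^2}.
\]
\end{theorem}

\subsection{Sharp thresholds for the lower levels}
For $t<t_*$, condition~\eqref{eq:ties} fails once a sample lands near a point where $t+1$ cells meet. One such sample is enough to destroy tightness. The relaxation can share it among the $t+1$ clusters while using too little of the trace, and spend what is saved on a fraction of an extra cluster.

\begin{theorem}\label{thm:threshold}
Let $1\le t<t_*$. There is $\sigma_0$ such that the following holds for every sequence $\sigma=\sigma_n\le\sigma_0$, as $n\to\infty$.
\begin{enumerate}
\item If $t\ge2$ and $\limsup 2\sigma^2\log n<\rho_t^2$, then $\LP_t$ and $\SDP_t$ are tight with probability tending to one.
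\item If $\liminf 2\sigma^2\log n>\rho_t^2$, then $\LP_t$ and $\SDP_t$ have a gap with probability tending to one.
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app:positive} and~\ref{app:negative}. The second part covers every fixed $\sigma\le\sigma_0$. With $t=1$, it shows that the Peng--Wei relaxation has a gap beyond the exact recovery threshold~\eqref{eq:exact}. By~\eqref{eq:rho}, the linear program $\LP_2$ remains tight for variances larger by any factor below~$4/3$.

\subsection{Examples}
For two clusters, $t_*=2$ in every dimension. Theorem~\ref{thm:main} then applies to $\LP_2$, which has $O(n^3)$ constraints, for any two distinct centers and any weights. In the plane, $\LP_3$ suffices for any number of clusters.

Next, let the centers be the vertices of a regular simplex with edge length~$\Delta$. Then $t_*=k$, and~\eqref{eq:rho} is an equality, attained at the centroid of a $t$-dimensional face. For $2\le t<k$, the threshold of level $t$ is
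\[
\Delta^2/\sigma^2=4\,(1+1/t)\log n .
\]
Thus, exact recovery requires $8\log n$, level $2$ requires $6\log n$, and every level below $k$ requires more than $4\log n$. At level $k$, a sufficiently large constant gives tightness with probability $0.99$ for all large~$n$.

\section{Summary and future work}\label{sec:summary}
We have shown that linear programming relaxations solve $k$-means exactly on overlapping Gaussian mixtures, with a failure probability that stays small as the sample grows. The level of the hierarchy needed for this is the largest number of Voronoi cells that meet at a point. Below that level, the thresholds are given by the radii of empty spheres.

We have not tracked how $\sigma_0$ depends on $d$ and $k$, and it would be useful to find the right dependence. Theorem~\ref{thm:persist} leaves open whether, in low dimension, the probability of tightness can tend to one at a fixed noise level. Finally, Awasthi et al.~\cite{ABC} also observed integrality of the $k$-median linear program, even for data with no cluster structure. Our results do not address that relaxation.

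\appendix

\section{Proof of Proposition~\ref{prop:cert}}\label{app:cert}
Let $C_1,\ldots,C_k$ be the partition, $X^*$ its matrix, $n_a=|C_a|$, and $a(i)$ the cluster of~$i$. Write
\[
m_i=m(x_i;\hmu)>0,\qquad m_{ib}=|x_i-\hmu_b|^2-|x_i-\hmu_{a(i)}|^2,\qquad L_{ab}=|\hmu_a-\hmu_b|.
\]
We have $K_a\subseteq C_a$, so $n_a\ge\kappa n$. Taking $S=O$ in~\eqref{eq:margin} gives $|O|\le\eta n$. We require $\varepsilon_0\le\kappa/2$, so that $|K_a|\ge\frac23n_a$.

\subsection{An identity for the objective}
Set
\[
\Lambda=\min\Big\{\frac12,\ \frac{\kappa\theta}2,\ \frac{\kappa^2\Delta^2}{100}\Big\},\qquad\lambda=\Lambda n .
\]
Let $\beta_i=\Lambda m_i$ for $i\in O$, and $\beta_i=B_a$ for $i\in K_a$, where $B_a$ is determined by $\sum_{i\in C_a}\beta_i=\lambda$. Since $B_a\ge\Lambda(n-n_a+|K_a|)/|K_a|\ge\Lambda n/n_a$, we have
\begin{equation}\label{eq:B}
\lambda/n_a\le B_a\le\Lambda/\kappa .
\end{equation}
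Define
\[
\alpha_i=|x_i-\hmu_{a(i)}|^2+\beta_i,\qquad q_{ij}=\tfrac12\big(|x_i-x_j|^2-\alpha_i-\alpha_j\big).
\]
Let $X$ be feasible for $\LP_t$. As $\sum_i\alpha_i=f(X^*)+k\lambda$, the equality constraints give
\begin{equation}\label{eq:lagr}
f(X)-f(X^*)=\sum_{i,j}q_{ij}X_{ij}+\lambda\tr X.
\end{equation}
We use the identities $\sum_{j\in C_b}|x-x_j|^2=n_b|x-\hmu_b|^2+\cost(C_b)$ and $\sum_{i\in C_a}m_{ib}=n_aL_{ab}^2$ to compute
\begin{align*}
g_{ib}&:=2\sum_{j\in C_b}q_{ij}=n_b(m_{ib}-\beta_i)-\lambda,\\
M_{ab}&:=\sum_{i\in C_a,\,j\in C_b}q_{ij}=\tfrac12\big(n_an_bL_{ab}^2-(n_a+n_b)\lambda\big).
\end{align*}

Now average $X$ over the cores:
\[
p_{ib}=\frac1{|K_b|}\sum_{r\in K_b}X_{ir},\qquad
P_{ab}=\frac1{|K_a|}\sum_{i\in K_a}p_{ib},\qquad
T_a=\frac1{|K_a|}\sum_{r\in K_a}X_{rr},
\]
and put $\Pi=\sum_{a<b}P_{ab}$. For $i\in C_a$ and $j\in C_b$, let
\[
u_i=T_a-p_{ia},\quad w_i=X_{ii}-p_{ia},\quad D_i=u_i+w_i,\quad
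Y_{ij}=X_{ij}-p_{ib}-p_{ja}+P_{ab}.
\]
The numbers $u_i$ and $w_i$ are nonnegative, by~\eqref{eq:clique} with $|S|=1$. The right side of~\eqref{eq:lagr} equals
\[
\sum_{i,j}q_{ij}Y_{ij}+\sum_{i,b}g_{ib}p_{ib}-\sum_{a,b}M_{ab}P_{ab}+\lambda\tr X.
\]
For $i\in C_a$ we have $g_{ia}=-n_a\beta_i-\lambda$, and $M_{aa}=-n_a\lambda$. Also, $\sum_{i\in K_a}D_i=2|K_a|(T_a-P_{aa})$. Collecting terms, we obtain
\begin{equation}\label{eq:identity}
f(X)-f(X^*)=\sum_iE_i-\sum_a\frac{\lambda n_a}{2|K_a|}\sum_{i\in K_a}D_i-\sum_{a\ne b}M_{ab}P_{ab}+\sum_{i,j}q_{ij}Y_{ij},
\end{equation}
where
\[
E_i=n_{a(i)}\beta_iu_i+\lambda w_i+\sum_{b\ne a(i)}g_{ib}p_{ib}.
\]

\subsection{The linear part}
Let $i\in K_a$ and $b\ne a$. Then $|x_i-\hmu_a|\le2\delta$ and $L_{ab}\ge\Delta/2$. By~\eqref{eq:B} and the bounds on $\delta$ and~$\Lambda$,
\[
g_{ib}\ge n_b\big(L_{ab}^2-4\delta L_{ab}-2\Lambda/\kappa\big)\ge0.9\,n_bL_{ab}^2 .
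\]
Since $n_aB_a\ge\lambda$ and $|K_a|\ge\frac23n_a$, it follows that
\[
\sum_{i\in K}E_i\ge\lambda\sum_{i\in K}D_i+0.6\sum_{a\ne b}n_an_bL_{ab}^2P_{ab}.
\]
Moreover, $M_{ab}\le0.5\,n_an_bL_{ab}^2$, and $0.1\,n_an_bL_{ab}^2\ge\kappa^2\Delta^2n^2/40\ge\lambda n$ for $a\ne b$. Therefore
\begin{equation}\label{eq:core}
\sum_{i\in K}E_i-\sum_a\frac{\lambda n_a}{2|K_a|}\sum_{i\in K_a}D_i-\sum_{a\ne b}M_{ab}P_{ab}\ \ge\ \frac\lambda4\sum_{i\in K}D_i+2\lambda n\Pi .
\end{equation}

Next let $i\in O\cap C_a$, and put $\gamma_i=\kappa\lambda m_i\le\lambda$. Then $n_a\beta_i\ge\gamma_i$. For $b\ne a$ we have $\beta_i\le m_{ib}/2$, and so
\[
g_{ib}+\lambda\ge\kappa n\,m_{ib}/2\ge\gamma_i .
\]
Let $J=\{b\ne a:g_{ib}<0\}$. Every $b\in J$ satisfies $m_{ib}<2\Lambda/\kappa\le\theta$, so $|J|+1\le t$ by~\eqref{eq:ties}. Apply~\eqref{eq:clique} to $i$ and a set $S$ with one index from each core $K_b$, $b\in J\cup\{a\}$. Averaging over all such sets gives
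\[
\sum_{b\in J}p_{ib}\le w_i+\Pi .
\]
Consequently,
\begin{equation}\label{eq:out}
E_i\ge\gamma_iu_i+\lambda w_i-(\lambda-\gamma_i)(w_i+\Pi)\ge\gamma_iD_i-\lambda\Pi .
\end{equation}
Set $\gamma_i=\lambda/4$ for $i\in K$. Then~\eqref{eq:identity}, \eqref{eq:core} and~\eqref{eq:out} yield
\begin{equation}\label{eq:linear}
f(X)-f(X^*)\ge\sum_i\gamma_iD_i+\lambda n\Pi+\sum_{i,j}q_{ij}Y_{ij}.
\end{equation}

\subsection{The residual}
Let $D(i,j)=X_{ii}+X_{jj}-2X_{ij}$. The inequalities~\eqref{eq:clique} with $|S|\le2$ show that $D$ is a pseudometric, and $D_i$ is the average of $D(i,r)$ over $r\in K_{a(i)}$. The entry $Y_{ij}$ is the average, over $r\in K_{a(i)}$ and $r'\in K_{a(j)}$, of
\[
X_{ij}-X_{ir'}-X_{rj}+X_{rr'}=\tfrac12\big[D(r,j)-D(i,j)\big]+\tfrac12\big[D(i,r')-D(r,r')\big].
\]
This is at most $D(i,r)$ in absolute value. By symmetry,
\begin{equation}\label{eq:min}
|Y_{ij}|\le\min(D_i,D_j).
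\end{equation}

Put $\psi_i=|x_i|^2-\alpha_i=2\dprod{x_i}{\hmu_{a(i)}}-|\hmu_{a(i)}|^2-\beta_i$ and $\phi_i=(1,x_i,\psi_i)\in\R^{d+2}$. Then $q_{ij}=\frac12(\psi_i+\psi_j)-\dprod{x_i}{x_j}$ is a bilinear form in $(\phi_i,\phi_j)$ of operator norm one. The matrix $Y$ is symmetric, and $\sum_{i\in K_a}Y_{ij}=0$ for all $a$ and $j$. Hence $\sum q_{ij}Y_{ij}$ does not change if we subtract a common vector from all $\phi_i$ with $i\in K_a$. Since $\beta_i$ is constant on $K_a$, we may replace these $\phi_i$ by
\[
\big(0,\ x_i-\mu_a,\ 2\dprod{x_i-\mu_a}{\hmu_a}\big).
\]
After this replacement, $|\phi_i|\le C\delta$ for $i\in K$, and $|\phi_i|\le C\omega(x_i)$ for $i\in O$. By~\eqref{eq:margin}, every $S\subseteq[n]$ satisfies
\[
\Big(\sum_{i\in S}|\phi_i|\Big)^2\le2C^2\delta^2n\,|S\cap K|+2C^2\eta n\sum_{i\in S\cap O}m_i\le\frac12\sum_{i\in S}\gamma_i,
\]
provided that $2C^2\varepsilon_0^2\le\Lambda/8$ and $2C^2\varepsilon_0\le\kappa\Lambda/2$. Together with~\eqref{eq:min}, this gives
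\[
\Big|\sum_{i,j}q_{ij}Y_{ij}\Big|\le\sum_{i,j}|\phi_i||\phi_j|\min(D_i,D_j)
=\int_0^\infty\Big(\sum_{i:D_i>s}|\phi_i|\Big)^2ds\le\frac12\sum_i\gamma_iD_i .
\]
Substituting in~\eqref{eq:linear},
\[
f(X)-f(X^*)\ge\frac12\sum_i\gamma_iD_i+\lambda n\Pi\ge0 .
\]

If $f(X)=f(X^*)$, then $\Pi=0$ and all $D_i$ vanish. For $i\in C_a$ and $r\in K_a$ we then have $X_{ii}=T_a=X_{rr}$ and $D(i,r)=0$. Thus $D(i,\cdot)=D(r,\cdot)$, and rows $i$ and $r$ of $X$ are equal. So $X$ is constant on each block $C_a\times C_b$. The off-diagonal blocks vanish because $\Pi=0$, and $X\one=\one$ gives $X=X^*$.\qed

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}
We first locate the centroids roughly, and verify~\eqref{eq:margin} for deterministic centers. We then confine $\hmu$ to a deterministic set of diameter $O(n^{-1/2})$ and bound its conditional density there. From Section~\ref{sec:fixed} to the end of this appendix, constants may also depend on $\delta$ and~$\eta$.

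\subsection{Rough location of the centroids}\label{sec:rough}
Let $\mathcal G$ be the event that $\sum_i|\xi_i|^2\le2dn$ and that, for each $a$, at least $\kappa n$ points lie within $2\sqrt d\,\sigma$ of~$\mu_a$. Since $\Prob(|\xi_i|\le2\sqrt d)\ge3/4$, Chernoff bounds give $\Prob(\mathcal G)\ge1-Ce^{-cn}$. On $\mathcal G$ we have $\OPT\le F(\mu)\le2d\sigma^2n$.

Let $C_0=2\sqrt d+2\sqrt{d/\kappa}$. If no $v_b$ lies within $C_0\sigma$ of some $\mu_a$, then $F(v)\ge4d\sigma^2n$ on~$\mathcal G$. Take $\sigma_0\le\delta/C_0$, so that the balls of radius $C_0\sigma$ around the centers are disjoint. Then, on~$\mathcal G$,
\begin{equation}\label{eq:rough}
F(v)\le3d\sigma^2n\quad\Longrightarrow\quad\max_a|v_a-\mu_a|\le C_0\sigma\ \text{ after relabeling.}
\end{equation}
In particular, the centroids of every optimal partition lie in $\U$ after relabeling, and $|K_a|\ge\kappa n$.

Moving a point $x$ from a cluster $a$ with $n_a\ge2$ to a cluster $b$ changes the cost by $\frac{n_b}{n_b+1}|x-\hmu_b|^2-\frac{n_a}{n_a-1}|x-\hmu_a|^2$. This is nonnegative at an optimum. Since the centroids are distinct, every point is strictly nearest to its own centroid. It remains to prove~\eqref{eq:margin}.

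\subsection{Margins at deterministic centers}\label{sec:fixed}
Let $x$ be one sample and let $\Omega=\{y\in\R^d:\min_a|y-\mu_a|>\delta\}$. For $y\in\Omega$ we have $\min_a|y-\mu_a|\ge c\,\omega(y)$, so the density of $x$ at $y$ is at most $C\sigma^{-d}e^{-c\omega(y)^2/\sigma^2}$. For $v\in\U$, $s>0$ and an integer $\ell\ge1$, the set $\{y:\omega(y)=\ell,\ m(y;v)\le s\}$ has volume at most $C\ell^ds$. Indeed, it lies in a ball of radius $\ell$, and for $s<1$ it is covered by $\binom k2$ slabs of width at most $2s/\Delta$. Hence
\begin{equation}\label{eq:slab}
\Prob\big(x\in\Omega,\ \omega(x)=\ell,\ m(x;v)\le s\big)\le A_\ell s,\qquad
\sum_{\ell\ge1}\ell^4A_\ell\le e^{-c_1/\sigma^2},
\end{equation}
with $A_\ell=C\sigma^{-d}\ell^de^{-c\ell^2/\sigma^2}$, for some $c_1>0$ and all $\sigma\le\sigma_0$.

Let $\mathcal B$ be the random set of those $v\in\U$ for which~\eqref{eq:margin} fails with $v$ in place of~$\hmu$. Fix $v\in\U$, and let $O_\ell=\{i\in O:\omega(x_i)=\ell\}$. Apply~\eqref{eq:daniels} with $y=\eta/(4\ell^4)$, taking $Z_i=m(x_i;v)$ for $i\in O_\ell$ and $Z_i=\infty$ otherwise. Outside an event of probability at most $(4/\eta)\sum_\ell\ell^4A_\ell$, the $j$-th smallest margin in $O_\ell$ is at least $4\ell^4j/(\eta n)$ for all $j$ and~$\ell$. In that case, by the Cauchy--Schwarz inequality, every $S\subseteq O$ satisfies
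\[
\Big(\sum_\ell\ell\,|S\cap O_\ell|\Big)^2\le2\sum_\ell\ell^4|S\cap O_\ell|^2\le\eta n\sum_{i\in S}m(x_i;v).
\]
We conclude that
\begin{equation}\label{eq:fixed}
\sup_{v\in\U}\Prob(v\in\mathcal B)\le Ce^{-c_1/\sigma^2}.
\end{equation}

\subsection{Localization of the centroids}
Let $V_a(v)$ be the Voronoi cell of $v_a$, with ties resolved in favor of the smallest index. Define $\Psi:\U\to\R^{kd}$ by
\[
\Psi_a(v)=\E\big[(v_a-x)\one\{x\in V_a(v)\}\big].
\]
If $x$ lies in different cells under $v$ and $v'$, then $x\in\Omega$, and $m(x;v)\le C\omega(x)|v-v'|$ by~\eqref{eq:lip}. Thus~\eqref{eq:slab} gives
\[
\big|\Psi_a(v)-\Psi_a(v')-\Prob(x\in V_a(v))\,(v_a-v_a')\big|\le C|v-v'|\sum_\ell\ell^2A_\ell .
\]
Since $\Prob(x\in V_a(v))\ge\kappa$, we get $|\Psi(v)-\Psi(v')|\ge\frac\kappa2|v-v'|$ when $\sigma_0$ is small. For $M\ge1$, the deterministic set
\[
\mathcal V=\{v\in\U:\ |\Psi(v)|\le M/\sqrt n\}
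\]
therefore has volume at most $C(M/\sqrt n)^{kd}$.

The coordinates of the functions $x\mapsto(v_a-x)\one\{x\in V_a(v)\}$, $v\in\U$, form VC-subgraph classes, because their subgraphs are Boolean combinations of boundedly many halfspaces. They have the envelope $C(1+|x|)$. On $\mathcal G$, their empirical means vanish at $v=\hmu$. By~\eqref{eq:vc} and Markov's inequality,
\begin{equation}\label{eq:loc}
\Prob(\mathcal G\text{ holds and some optimal }\hmu\in\U\text{ is not in }\mathcal V)\le C/M.
\end{equation}

\subsection{From deterministic centers to the centroids}
The law $N(0,I_d)$ is a mixture in which the uniform law on $[-1,1]^d$ has a positive weight. Generate each $\xi_i$ by first tossing a coin that selects the component of this mixture. Let $I_a$ be the set of indices with label $a$ for which the uniform component was selected, and let $I=\bigcup_aI_a$. Condition on the labels, the coins, and the points $x_i$ with $i\notin I$.

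Since $\sqrt d\,\sigma\le\delta$, we have $I_a\subseteq K_a$. The set $\mathcal B$ depends only on the outliers, so it is now fixed. Outside an event of probability $Ce^{-cn}$, which is also determined by the conditioning, we have $|I_a|\ge\max(2,cn)$ for all~$a$. By Fourier inversion, a sum of $N\ge2$ independent uniform variables on $[-1,1]$ has density at most $C\int|\sin s/s|^Nds\le C/\sqrt N$. Hence the vector $W=(\sum_{i\in I_a}x_i)_{a\le k}$ has conditional density at most $C(\sigma\sqrt n)^{-kd}$.

On $\mathcal G$, the centroid equations of an optimal partition read $W=\Phi(\hmu)$, where
\[
\Phi_a(v)=|I_a|\,v_a+\sum_{i\notin I}(v_a-x_i)\one\{x_i\in V_a(v)\}.
\]
The map $\Phi$ is fixed by the conditioning. Split $\U$ into finitely many Borel sets according to the cells that contain the points $x_i$, $i\notin I$. On each of these sets $\Phi$ is affine, with determinant between $1$ and~$n^{kd}$. Therefore $\Vol\Phi(\mathcal B\cap\mathcal V)\le n^{kd}\Vol(\mathcal B\cap\mathcal V)$, and the conditional probability that $W\in\Phi(\mathcal B\cap\mathcal V)$ is at most
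\[
C(\sqrt n/\sigma)^{kd}\Vol(\mathcal B\cap\mathcal V).
\]
By Fubini's theorem and~\eqref{eq:fixed}, $\E\Vol(\mathcal B\cap\mathcal V)\le C(M/\sqrt n)^{kd}e^{-c_1/\sigma^2}$, so the powers of $n$ cancel. Combining this with~\eqref{eq:loc}, the conclusion of the lemma fails with probability at most
\[
Ce^{-cn}+C/M+C(M/\sigma)^{kd}e^{-c_1/\sigma^2}.
\]
Choosing $M=\exp\big(c_1/(2kd\sigma^2)\big)$ and decreasing $\sigma_0$ completes the proof.\qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:threshold}}

\subsection{Tightness}\label{app:positive}
By Proposition~\ref{prop:cert} and Lemma~\ref{lem:regular}, it suffices to find $\theta>0$ such that~\eqref{eq:ties} holds whenever $\hmu\in\U$ and $\delta$ is small enough.

Consider Theorem~\ref{thm:main}, where $t\ge t_*\ge2$. If $t\ge k$, then~\eqref{eq:ties} is trivial. Otherwise $t\ge d+1$. Let $A$ be any set of $d+2$ cluster indices. By general position, the vectors $(1,\mu_a,|\mu_a|^2)$, $a\in A$, form a basis of $\R^{d+2}$. So for $v$ near $\mu$ there are bounded coefficients $\zeta_a$ with $\sum_{a\in A}\zeta_a(1,v_a,|v_a|^2)=(0,0,1)$. For every $x\in\R^d$, they satisfy
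\[
\sum_{a\in A}\zeta_a\big(|x-v_a|^2-s_1(x;v)\big)=1.
\]
One of these $d+2$ nonnegative differences is thus at least a constant $\theta>0$. This proves~\eqref{eq:ties}, and Theorem~\ref{thm:main} follows.

Now consider the first part of Theorem~\ref{thm:threshold}, where $\sigma\to0$. Choose $R>0$ with $\limsup2\sigma^2\log n<R^2<\rho_t^2$. With probability tending to one, $\max_i\sigma|\xi_i|\le R$, so all samples lie in the compact set $\{x:s_1(x;\mu)\le R^2\}$. On this set, the continuous function $s_{t+1}(x;\mu)-s_1(x;\mu)$ is positive, and hence at least $2\theta$ for some $\theta>0$. By~\eqref{eq:lip}, it remains at least $\theta$ when $\mu$ is replaced by any $v\in\U$ with $\delta$ small. This again gives~\eqref{eq:ties}.\qed

\subsection{The gap}\label{app:negative}
We prove the second part of Theorem~\ref{thm:threshold}. Its hypothesis gives $\varepsilon>0$ such that $\rho_t^2/(2\sigma^2)\le(1-2\varepsilon)\log n$ for large~$n$. In particular, $1/\sigma=O(\sqrt{\log n})$. We work on the event $\mathcal G$ of Section~\ref{sec:rough} and fix an optimal partition, so that $|\hmu-\mu|\le C\sigma$ and $|C_a|\ge\kappa n$.

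\paragraph{A sample near a junction.}
Let $z$ attain the minimum that defines $\rho_t$, and let $A_0$ index the centers nearest to~$z$. By general position, these centers are affinely independent. The conditions that $x$ be equidistant from the points $\hmu_a$, $a\in A_0$, thus form a system of $|A_0|-1$ linear equations that has full row rank for $\hmu$ near~$\mu$. It has a solution $\hat z$ with $|\hat z-z|\le C\sigma$.

Cover the ball of radius $C\sigma$ around $z$ by $O(\sigma^{-2d})$ cubes of diameter~$\sigma^3$. For large $n$, each cube has probability at least
\[
c\,\sigma^{2d}\exp\Big(-\frac{(\rho_t+C\sigma)^2}{2\sigma^2}\Big)\ge\exp\Big(-\frac{\rho_t^2}{2\sigma^2}-\frac C\sigma\Big)\ge n^{-1+\varepsilon}.
\]
So with probability tending to one every cube contains a sample, and there is $j$ with $|x_j-\hat z|\le\sigma^3$. If $\sigma_0$ is small, the cluster $a(j)$ of this sample belongs to~$A_0$. Hence
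\begin{equation}\label{eq:junction}
|x_j-\hmu_b|^2-|x_j-\hmu_{a(j)}|^2\le C\sigma^3\qquad\text{for }b\in A_0 .
\end{equation}

\paragraph{Saving trace.}
Choose $A\subseteq A_0$ with $|A|=t+1$. Let $C_b'=C_b\setminus\{j\}$, with size $n_b'$ and centroid $\hmu_b'$. Then $|\hmu_b'-\hmu_b|\le C/n$. Put $N=\sum_{b\in A}n_b'$ and $\tau=1/(N+t)$. Define a symmetric matrix $X$ by $X_{jj}=t\tau$ and, for $i,l\in C_b'$,
\[
(X_{il},\,X_{ij})=
\begin{cases}
\big((1-\tau)/n_b',\ \tau\big)&\text{if }b\in A,\\
\big(1/n_b',\ 0\big)&\text{if }b\notin A.
\end{cases}
\]
All other entries are zero. Then $X\one=\one$ and $\tr X=k-(t+1)\tau+t\tau=k-\tau$. Minimizing $y^TXy$ over the coordinates other than $y_j$ gives
\[
y^TXy\ge\Big(t\tau-\frac{\tau^2N}{1-\tau}\Big)y_j^2=\tau\Big(t-\frac N{N+t-1}\Big)y_j^2\ge0,
\]
so $X\succeq0$.

We check~\eqref{eq:clique}. For $i=j$, the left side is at most $t\tau=X_{jj}$. For $i\in C_b'$, let $s=|S\cap C_b'|$. If $b\notin A$ or $j\notin S$, the inequality follows from $s\le1+\binom s2$. Otherwise, it follows from
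\[
sX_{ii}+\tau\le X_{ii}+\tbinom s2X_{ii}+s\tau .
\]
This is clear for $s\ge1$, and it holds for $s=0$ because $X_{ii}=\tau(N+t-1)/n_b'\ge\tau$.

Finally, $\sum_b\cost(C_b')\le\OPT-|x_j-\hmu_{a(j)}|^2$ and $\tau N\le1$. By~\eqref{eq:junction},
\begin{equation}\label{eq:save}
f(X)=\sum_{b=1}^k\cost(C_b')+\tau\sum_{b\in A}n_b'\,|x_j-\hmu_b'|^2\le\OPT+C\sigma^3+C/n .
\end{equation}

\paragraph{Spending trace.}
Fix a unit vector $e$. With probability tending to one, each of the two balls of radius $\sigma$ around $\mu_1\pm3\sigma e$ contains at least $cn$ samples. For small $\sigma_0$, the center of one of these balls is at distance at least $3\sigma$ from all centroids. Adding it as a new center lowers the cost of each sample in that ball from at least $4\sigma^2$ to at most~$\sigma^2$. So there is a partition matrix $X^+$ with $k+1$ clusters and $f(X^+)\le\OPT-c\sigma^2n$.

The matrix $X'=(X+\tau X^+)/(1+\tau)$ has trace $k$, and is therefore feasible for $\SDP_t$. Since $\tau\ge1/(n+t)$, inequality~\eqref{eq:save} gives
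\[
(1+\tau)\big(f(X')-\OPT\big)\le C\sigma^3+C/n-c\sigma^2 .
\]
This is negative when $\sigma_0$ is small and $n$ is large.\qed

\section{Proof of Theorem~\ref{thm:persist}}\label{app:persist}
We show that a bounded number of suitably placed samples create a gap, and that such samples occur with probability bounded away from zero. Let $h$ be the odd number in $\{t+2,t+3\}$, and let $\varepsilon=1/(2h^2)$. We choose, in this order, a small $\delta$, a large $R\ge1$, a small $\eta$, and a small $\sigma_0$. We then fix $\sigma\le\sigma_0$ and take $n$ large. Until the final paragraph, the constants $c$ and $C$ do not depend on $R$ or~$\eta$.

\subsection{The configuration}
Fix $I\subseteq[n]$ with $|I|=h$. Denote the points indexed by $I$ by $y_1,\ldots,y_h$, and call the other $n'=n-h$ points the base sample. By Section~\ref{sec:rough} and Lemma~\ref{lem:regular}, with probability at least $1/2$ the base sample satisfies $\mathcal G$ and has a $(\delta,\eta)$-regular optimal partition. Assume that this is so. Below, $C_a$, $n_a$, $\hmu$, $F'$ and $\OPT'$ refer to the base sample.

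We first show that, if $\eta$ is small,
\begin{equation}\label{eq:growth}
F'(v)\ge\OPT'+(1-\varepsilon)\sum_an_a|v_a-\hmu_a|^2\qquad\text{for all }v\in\U .
\end{equation}
Assigning each $C_a$ to $v_a$ costs $\OPT'+\sum_an_a|v_a-\hmu_a|^2$. The set $S$ of points that gain by switching to their nearest center consists of outliers. Write $\omega(S)=\sum_{i\in S}\omega(x_i)$. By~\eqref{eq:lip} and~\eqref{eq:margin}, the total gain is at most
\[
\sum_{i\in S}\big(C\omega(x_i)|v-\hmu|-m(x_i;\hmu)\big)\le C\omega(S)|v-\hmu|-\frac{\omega(S)^2}{\eta n'}\le\frac{C^2}4\eta n'|v-\hmu|^2 .
\]
Since $n_a\ge\kappa n'$, this proves~\eqref{eq:growth}.

Label the centers so that $|\mu_1-\mu_2|=\Delta$. Since $d-(k-1)\ge h-1$, there are vectors $\nu_1,\ldots,\nu_h$, orthogonal to all differences $\hmu_a-\hmu_b$, with Gram matrix $I_h-\one\one^T/h$. We choose them measurably as functions of the base sample. Let $\mathcal E_I$ be the event that the base sample is as above and that, for $l=1,\ldots,h$,
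\begin{equation}\label{eq:plant}
\Big|y_l-\frac{\hmu_1+\hmu_2}2-R\nu_l\Big|\le\delta,\qquad\big||y_l-\hmu_1|^2-|y_l-\hmu_2|^2\big|\le\frac1n .
\end{equation}
The midpoint of $\mu_1$ and $\mu_2$ has squared distance at least $3\Delta^2/4$ from every other center. So for small $\delta$, we have on $\mathcal E_I$ that
\begin{equation}\label{eq:others}
|y_l-\hmu_b|^2-|y_l-\hmu_1|^2\ge\Delta^2/4\qquad\text{for }b\ge3 .
\end{equation}

\subsection{The configuration creates a gap}
Work on $\mathcal E_I$, and put $Z=\sum_l|y_l-\hmu_1|^2$ and $H=1/n_1+1/n_2$. Let $v$ be optimal centers for the full sample. Since $F'(v)\le\OPT'+Z\le3d\sigma^2n'$ for large $n$, we have $v\in\U$ after relabeling, by~\eqref{eq:rough}. Let $S_a$ be the set of those $l$ for which $y_l$ is assigned to~$v_a$. Using~\eqref{eq:growth} and completing the square in $v_a-\hmu_a$, we obtain
\[
\OPT\ge\OPT'+\sum_a\Big[\sum_{l\in S_a}|y_l-\hmu_a|^2-\frac{|\sum_{l\in S_a}(y_l-\hmu_a)|^2}{(1-\varepsilon)n_a}\Big].
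\]
If some $S_b$ with $b\ge3$ is nonempty, the right side exceeds $\OPT'+Z$ for large $n$, by~\eqref{eq:others}. Otherwise, we use that $h$ is odd to get, for $a=1,2$,
\[
\Big|\sum_{l\in S_a}(y_l-\hmu_a)\Big|^2\le R^2\,\frac{|S_a|(h-|S_a|)}h+CR\le R^2\,\frac{h^2-1}{4h}+CR .
\]
As $(h^2-1)/(1-\varepsilon)\le h^2-\frac12$, in both cases
\begin{equation}\label{eq:integer}
\OPT\ge\OPT'+Z-HR^2\Big(\frac h4-\frac1{8h}\Big)-\frac{CR}n .
\end{equation}

The relaxation can instead divide the $h$ points evenly. Let
\[
\Gamma=\frac14\one\one^T+\frac h{4(h-1)}\Big(I_h-\frac1h\one\one^T\Big).
\]
This matrix has diagonal entries $1/2$ and row sums~$h/4$. For $a=1,2$, let $G^a$ be the symmetric $n\times n$ matrix that equals $1$ on $C_a\times C_a$, $1/2$ on $C_a\times I$ and $I\times C_a$, $\Gamma$ on $I\times I$, and $0$ elsewhere. Define
\[
X=\sum_{a=1}^2\frac{G^a}{n_a+h/2}+\sum_{a\ge3}\frac{\one_{C_a}\one_{C_a}^T}{n_a}.
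\]
Then $X$ is entrywise nonnegative, $X\one=\one$ and $\tr X=k$. It is positive semidefinite because $\Gamma\succeq\frac14\one\one^T$.

Each inequality~\eqref{eq:clique} involves at most $t+1\le h-1$ indices of~$I$. On any $h-1$ of these indices, $\Gamma$ is the second moment matrix of unbiased random bits with pairwise correlation $-1/(h-1)$. Such bits exist: mix independent bits with a uniformly random balanced string of the even length $h-1$, whose correlations are $-1/(h-2)$. So on the indices that appear in the inequality, $G^a$ is an average of matrices $\one_T\one_T^T$. Hence $X$ is feasible for~$\SDP_t$.

Expanding the squared distances around $\hmu_a$, and using $\sum_{l,l'}\Gamma_{ll'}\dprod{\nu_l}{\nu_{l'}}=h/4$, we find that for large~$n$,
\begin{align*}
f(X)&=\OPT'+\sum_{a=1}^2\Big[\frac12\sum_l|y_l-\hmu_a|^2-\frac{\sum_{l,l'}\Gamma_{ll'}\dprod{y_l-\hmu_a}{y_{l'}-\hmu_a}}{n_a+h/2}\Big]\\
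&\le\OPT'+Z-HR^2\,\frac h4+\frac{CR}n .
\end{align*}
By~\eqref{eq:integer} and $H\ge1/n$, we have $\OPT-f(X)\ge(R^2/(8h)-CR)/n$. We fix $R$ so large that this is positive.

\subsection{The probability of the configuration}
We claim that the events $\mathcal E_I$ are disjoint. On $\mathcal E_I$, the optimality of $v$, together with~\eqref{eq:growth} and~\eqref{eq:lip}, gives
\[
cn|v-\hmu|^2\le F'(v)-\OPT'\le\sum_l\big(s_1(y_l;\hmu)-s_1(y_l;v)\big)\le CR\,|v-\hmu|.
\]
So $|v-\hmu|\le CR/n$, and $m(y_l;v)\le CR^2/n$ for every~$l$. On the other hand, \eqref{eq:margin} with $S=\{i\}$ shows that each outlier of the base sample satisfies
\[
m(x_i;v)\ge\frac{\omega(x_i)^2}{\eta n}-\frac{CR\,\omega(x_i)}n .
\]
This exceeds $CR^2/n$ if $\eta$ is small in terms of~$R$. The core points have margins bounded below by a constant. Thus $I$ consists of the $h$ points with the smallest margins at any optimal~$v$. It is determined by the sample, which proves the claim.

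Each region~\eqref{eq:plant} has volume at least $c/n$, and the density of the mixture on it is at least $e^{-C/\sigma^2}$, where $C$ now depends on~$R$. The points $y_l$ are independent of the base sample, so for large~$n$,
\[
\Prob(\SDP_t\text{ has a gap})\ge\sum_I\Prob(\mathcal E_I)\ge\frac12\binom nh\Big(\frac{c\,e^{-C/\sigma^2}}n\Big)^h\ge e^{-C'/\sigma^2}
\]
for a constant~$C'$.\qed

\end{document}
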